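# A Short Proof of the Convergence Theorem for Self-Directed Online Learning Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Wang, Qin, Fu and Lu bound the optimality gap of a design obtained by minimizing a neural surrogate. Their argument estimates the complexity of a class of deep networks. Here we prove their theorem, with its hypotheses and constants, without such an estimate. Comparing two neurons with disjoint supports shows that the hypotheses confine the training data to one ray. On a ray every network is linear, and Hoeffding's inequality for three fixed functions finishes the proof. The resulting bound is stronger, since the term involving width and depth disappears. Networks consisting of a single neuron are handled by the textbook bound for linear predictors. We also give a short separate argument for the case where the identity assumed in the theorem is relaxed to an inequality.

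## Main

When an objective is expensive to evaluate, as in topology optimization, it is natural to fit a surrogate and minimize that instead. Self-directed Online Learning Optimization (SOLO), due to Deng et al. [1], does this repeatedly with a ReLU network, drawing each new batch of data around the current predicted optimum. Their main theorem bounds the squared optimality gap in terms of the training error and the number $n$ of samples. Lye et al. [2] analyze a related scheme under smoothness and convexity-type hypotheses.

The proof in [1] controls the generalization error of the whole network class. It combines McDiarmid's inequality, symmetrization, Dudley's integral, a Lipschitz estimate in the weights and a volumetric covering bound, following Chen, Li and Zhao [3]. Covers also underlie the bounds of Long and Sedghi [4] and the recent bound of Shamir [5]. We know of no other proof of the theorem itself.

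The simplest standard alternative uses one net, Hoeffding's inequality and a union bound [6]. The closest work of this kind is by Eigel, Schneider and Trunschke [7], who also assume a comparison between the uniform and mean-square norms. That route still needs the Lipschitz estimate and the cover. It also leaves a factor $\sqrt{\log n}$, which the bound in [1] does not contain when the objective and the weights are small.

Here we take a different route. The theorem assumes that the squared uniform error of every network equals a fixed multiple of its mean-square error. For perturbations with disjoint supports, the first quantity behaves like a maximum and the second like a sum. The two are compatible only if the data lie on a ray, and then there is nothing left to cover.

### Results

**Formulation and overview.** Let $F$ be the objective, with minimizer $\rho^*$. Let $\hat\rho$ minimize a network with mean-square training error $\epsilon$. Under the assumptions of [1], if the first layer has at least two neurons, then with probability at least $1-\delta$,

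$$
\big(F(\hat\rho)-F(\rho^*)\big)^2\le 4C\left(13B^2\sqrt{\frac{\log(2/\delta)}{n}}+\epsilon\right), \tag{1}
$$

where $B$ and $C=C(T)$ are the constants of [1]. This implies the published bound. Theorem 1 gives the full statement for every architecture.

**Relaxing the identity.** The assumption is displayed in [1] as an equality, but the accompanying prose describes an upper bound. Theorem 2 covers that reading too. It gives the same rate for every $B$, and the published constants whenever $B\ge 1/8$. Every example in [1] has $B\ge1$, because its objective is normalized to equal one at a reference design. Theorem 2 is not used to prove Theorem 1.

### Discussion

The proof shows that the assumed identity is very restrictive, so Eq. (1) is not evidence that network size is irrelevant in practice. Theorem 2 is the version suited to applications. We do not know whether the published constants remain valid when the identity is relaxed and, at the same time, $B<1/8$.

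Our argument also avoids two unjustified steps in [1]. First, that proof uses $\|\rho\|_2\le1$, whereas the domain $[0,1]^N$ gives only $\|\rho\|_2\le\sqrt N$. Second, its entropy-integral lemma has the uniform norm in place of the unnormalized Euclidean norm on the sample [8, Lemma A.5]. As written, the lemma would give $4/\sqrt n$ for the class of all $[0,1]$-valued functions, whose Rademacher complexity at distinct points is $1/2$.

Several ingredients are borrowed. Bounding the gap by twice the uniform error is standard and is the first step in [1]. Normalizing functions before applying concentration appears in [7]. The contrast between maxima and sums on disjoint elements is classical in Banach lattice theory [9, 10]. The single-neuron estimate is the usual one [11]. Theorem 2 adapts the net argument of [6, 7] and the layer-by-layer estimate of [1, 3, 4]. To our knowledge, the reduction to a ray and its use here are new.

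## Supplementary Information

## 1 Theory on convergence

### 1.1 Formulation and theorem

Let $K=[0,1]^N$, and let $\|\cdot\|_\infty$ be the supremum norm on $K$. The objective $F:K\to\mathbb R$ is measurable and has a minimizer $\rho^*$. Fix widths $d_0=N,d_1,\dots,d_D=1$ and put $d=\max_k d_k$. A network is a function

$$
f(\rho)=W_D\,\sigma(W_{D-1}\,\sigma(\cdots\sigma(W_1\rho))),\qquad W_k\in\mathbb R^{d_k\times d_{k-1}},
$$

where $\sigma(y)=\max\{y,0\}$ acts coordinatewise. After $T$ iterations with $m$ samples each, there are $n=mT$ training points $\rho^{(1)},\dots,\rho^{(n)}\in K$.

**Assumption 1.** There are $B_F,B_W>0$ such that $\|F\|_\infty\le B_F$ and all weight matrices have spectral norm at most $B_W$.

Write $\mathcal H$ for the class of all such networks, and set $B=\max\{B_F,B_W^D\}$. The class is closed under multiplication by scalars in $[-1,1]$. Each of its members satisfies $f(z\rho)=zf(\rho)$ for $z\ge0$.

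**Assumption 2.** The training points are mutually independent, and those of iteration $t$ have a common law $D_t$.

This is the sampling model of [1]. Put

$$
\mu=\frac1T\sum_{t=1}^T D_t,\qquad Pu=\int u\,d\mu,\qquad P_nu=\frac1n\sum_{i=1}^n u(\rho^{(i)}),
$$

so that $\mathbb E P_nu=Pu$.

**Assumption 3.** There is a constant $C=C(T)$ such that

$$
\|F-f\|_\infty^2=C\,P(F-f)^2\qquad\text{for every } f\in\mathcal H. \tag{S1}
$$

Taking $f\ne F$ shows that $C>0$. Deng et al. also impose (S1) at the other iterations, with $C(t)$ decreasing, which we do not need.

Fix $0<\delta<1$, since there is nothing to prove for $\delta\ge1$, and abbreviate

$$
s=\sqrt{\frac{\log(2/\delta)}{n}},\qquad x=8BB_W^DD\sqrt{nd},\qquad \Lambda=\sqrt{\frac{d^2D\log(1+x)}{n}}.
$$

**Theorem 1.** *Under Assumptions 1–3, the following holds with probability at least $1-\delta$. For every $f\in\mathcal H$, every minimizer $\hat\rho$ of $f$ on $K$ and every $\epsilon\ge P_n(F-f)^2$,*

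$$
\big(F(\hat\rho)-F(\rho^*)\big)^2\le 4C\left(96B^2\Lambda+12\sqrt2\,B^2s+\frac8n+\epsilon\right). \tag{S2}
$$

*If $d_1\ge2$, the right side can be replaced by the smaller quantity $4C(13B^2s+\epsilon)$.*

Inequality (S2) is the main theorem of [1, Supplementary Section 2].

### 1.2 Preliminaries

For $d_1\ge2$ the only probabilistic tool is the following.

**Lemma 1** (Hoeffding's inequality [12, Theorem 2.8]). *If a fixed measurable function $u$ takes values in an interval of length $\ell$, then $\Pr\{(P-P_n)u>\ell r\}\le e^{-2nr^2}$ for $r>0$.*

At $r=s$ the right side equals $\delta^2/4$.

The next lemma is used only for a single neuron. For a uniformly bounded class $\mathcal U$ of measurable functions, separable in the supremum norm, define

$$
R(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\frac1n\sum_{i=1}^n\tau_i\,u(\rho^{(i)}),
$$

where the $\tau_i$ are independent uniform signs, independent of the data.

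**Lemma 2** (Bounded differences, symmetrization and contraction [12, Theorem 6.2, Lemma 11.4, Theorem 11.6]).

1. *If all members of $\mathcal U$ take values in $[0,\ell]$, then $\sup_{u\in\mathcal U}(P-P_n)u\le 2R(\mathcal U)+\ell r$ with probability at least $1-e^{-2nr^2}$, for each $r>0$.*
2. *If $\phi:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $\phi(0)=0$, then $R(\phi\circ\mathcal U)\le L\,R(\mathcal U)$.*

Neither lemma requires the samples to be identically distributed.

### 1.3 Proof

**Proof sketch.** We first shrink the residual $F-f$ until it is bounded by $B$ (Lemma 3). We then show that the data lie on a ray (Lemma 4). On that ray, every squared residual is a linear combination of the same three functions, and Lemma 1 applies to each of them.

Define

$$
\mathcal G=\big\{\theta(F-f):\ f\in\mathcal H,\ 0\le\theta\le1,\ \|\theta(F-f)\|_\infty\le B\big\},\qquad \Phi=\sup_{g\in\mathcal G}(P-P_n)g^2 .
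$$

The class $\mathcal G$ is separable in the supremum norm, so $\Phi$ is measurable.

**Lemma 3.** *For $f,\hat\rho,\epsilon$ as in Theorem 1, the gap $\Delta=F(\hat\rho)-F(\rho^*)$ satisfies $\Delta^2\le4C(\Phi+\epsilon)$. Only the inequality "$\le$" in (S1) is needed.*

*Proof.* Clearly $0\le\Delta\le2B$. Since $f(\hat\rho)\le f(\rho^*)$, we also have

$$
\Delta\le(F-f)(\hat\rho)-(F-f)(\rho^*)\le2\|F-f\|_\infty .
$$

Hence some $g=\theta(F-f)\in\mathcal G$ has $\|g\|_\infty=\Delta/2$. Multiplying (S1) by $\theta^2$ gives

$$
\Delta^2/4\le C\,Pg^2\le C(\Phi+P_ng^2)\le C(\Phi+\epsilon).\qquad\square
$$

**Lemma 4.** *If $d_1\ge2$, the support of $\mu$ lies on a single ray from the origin.*

*Proof.* Since $\mathcal H=-\mathcal H$, identity (S1) also holds for $-F$. We may therefore assume that $\sup F=\|F\|_\infty$. For nonnegative $h\in\mathcal H$ we then have $\|F+h\|_\infty=\sup(F+h)$, so

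$$
Q(h):=\big(\sup(F+h)\big)^2=C\,P(F+h)^2 . \tag{S3}
$$

The first expression shows that $Q$ is nondecreasing in $h$.

Suppose that the support contains linearly independent points $a,b$. Choose $w$ with $w\cdot a>0>w\cdot b$, and put

$$
u(\rho)=\sigma(w\cdot\rho),\qquad v(\rho)=\sigma(-w\cdot\rho).
$$

Then $uv=0$, while $Pu^2>0$ and $Pv^2>0$. If $w$ is short enough, $\alpha u+\beta v\in\mathcal H$ for all $\alpha,\beta\in[0,1]$. Indeed, up to fixed positive scale factors, two first-layer neurons compute the summands, the second layer adds them, and any later layers pass the sum along one coordinate.

Since $u+v=\max\{u,v\}$ and $uv=0$, the two expressions in (S3) give, respectively,

$$
Q(u+v)=\max\{Q(u),Q(v)\},\qquad Q(u+v)+Q(0)=Q(u)+Q(v).
$$

Thus one of $Q(u),Q(v)$ equals $Q(0)$, say $Q(u)$. By monotonicity, $Q(\alpha u)$ is constant for $0\le\alpha\le1$. But by (S3) it is a quadratic in $\alpha$ with leading coefficient $C\,Pu^2>0$, a contradiction.

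So the support lies on a line through the origin. Since $K$ is in the nonnegative orthant, it lies on a ray. $\square$

**Proof of Theorem 1.** By Lemma 3 it suffices to bound $\Phi$.

Suppose that $d_1\ge2$. Let $e$ be the point on the ray of Lemma 4 whose largest coordinate is $1$, and let $z(\rho)=\max_j\rho_j\in[0,1]$. Then $\rho=z(\rho)e$ on the support of $\mu$. This support contains all training points almost surely, because $D_t\le T\mu$.

On the support, each $g=\theta(F-f)\in\mathcal G$ equals $\theta F-cz$, where $c=\theta f(e)=\theta F(e)-g(e)$. Therefore

$$
g^2=\theta^2F^2-2\theta c\,Fz+c^2z^2,\qquad |c|\le2B .
$$

Apply Lemma 1 with $r=s$ to $F^2$, $\pm Fz$ and $z^2$. With probability at least $1-\delta^2\ge1-\delta$,

$$
(P-P_n)F^2\le B^2s,\qquad |(P-P_n)(Fz)|\le2Bs,\qquad (P-P_n)z^2\le s .
$$

On this event $\Phi\le(1+8+4)B^2s=13B^2s$. Since $13<12\sqrt2$, both assertions follow.

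It remains to treat a single neuron, $d_1=1$. By homogeneity, each network is $\pm\sigma(w\cdot\rho)$, or $w\cdot\rho$ if $D=1$, with $\|w\|_2\le B_W^D$. Lemma 2(2), applied to each of the two signs, and Cauchy–Schwarz give

$$
R(\mathcal H)\le2B_W^D\,\mathbb E\Big\|\frac1n\sum_i\tau_i\rho^{(i)}\Big\|_2\le2B_W^D\sqrt{d/n}.
$$

Every $g\in\mathcal G$ is $\theta F$ plus a member of $\mathcal H$, so $R(\mathcal G)\le B/\sqrt n+R(\mathcal H)$. Now apply both parts of Lemma 2 with the $2B$-Lipschitz function $\phi(y)=\min\{y^2,B^2\}$. With probability at least $1-\delta$,

$$
\Phi\le B^2s+4B\,R(\mathcal G)\le6B^2s+8BB_W^D\sqrt{d/n},
$$

where we used $4/\sqrt n\le5s$. The last term equals $x/(Dn)$, so it is at most $8/n$ if $x\le8$. If $x>8$, then $\log(1+x)>1$ and the term is at most $8B^2\Lambda$. In both cases (S2) follows. $\blacksquare$

### 1.4 Relaxing the identity

The proof of the published theorem is complete. This subsection treats the weaker hypothesis, under which the data need not lie on a ray.

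**Theorem 2.** *Replace "$=$" by "$\le$" in (S1). Then the first assertion of Theorem 1 holds with right side*

$$
4C\big((B^2+\sqrt2)\Lambda+B^2s+\epsilon\big).
$$

*In particular, (S2) holds whenever $B\ge1/8$.*

*Proof.* Cut $[-B_W,B_W]$ into $q=\lceil x\rceil$ equal closed intervals. Doing this for every weight covers the admissible parameters by at most $q^{d^2D}$ nonempty compact cells.

Within a cell, corresponding matrices differ by at most $2B_Wd/q$ in Frobenius norm, hence in spectral norm. Replace one layer at a time, using $\|\rho\|_2\le\sqrt d$ and the fact that $\sigma$ is $1$-Lipschitz and fixes $0$. This shows that two networks in one cell differ uniformly by at most

$$
\eta=2DB_W^Dd^{3/2}/q .
$$

In each cell fix a network $f_0$ minimizing $\|F-f_0\|_\infty$. By Lemma 1 and a union bound, with probability at least $1-\delta$ all these networks satisfy

$$
(P-P_n)(F-f_0)^2\le\|F-f_0\|_\infty^2\,r,\qquad r=\sqrt{\frac{d^2D\log q+\log(1/\delta)}{2n}}\le\Lambda+s .
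$$

Given $g=\theta(F-f)\in\mathcal G$, take $f_0$ from a cell containing $f$ and put $g_0=\theta(F-f_0)$. Then $\|g_0\|_\infty\le\|g\|_\infty\le B$, so $|g^2-g_0^2|\le2B\eta$. Consequently

$$
\Phi\le B^2r+4B\eta=B^2r+\frac xq\cdot\frac d{\sqrt n}\le(B^2+\sqrt2)\Lambda+B^2s,
$$

because $(x/q)^2\le\min\{x,1\}\le2\log(1+x)$. Lemma 3 gives the stated bound. Finally, $B\ge1/8$ implies $\sqrt2\le95B^2$, which yields (S2). $\blacksquare$
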